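# NONCOLORABLE SELF-AFFINE REGIONS AND REFINABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brudnyĭ's theorem on $N$-term approximation by refinable functions assumes that an associated self-affine region is spatially colorable, and he conjectured that every region is. We prove the conjecture for overlap multiplicity at most 2 and disprove it for multiplicity 3. We give a criterion for colorability and show that, when it fails, the first $J$ levels need a number of colors of order $J$. In every even dimension $n\ge4$ we construct stable refinable functions, with isotropic dilation and any prescribed finite smoothness, that are not colorable for any choice of digits. For isotropic dilations in dimension $n\le3$ no such function exists.

## §1. Introduction

Many arguments in approximation theory and harmonic analysis begin by splitting a multiscale family of overlapping sets into finitely many subfamilies in which any two sets are nested or essentially disjoint. Each subfamily is a forest, on which stopping-time constructions can be run.

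Brudnyĭ [Br] used this device for $N$-term approximation by the functions $\varphi(A^jx-k)$, where $\varphi$ is refinable and $A$ is an expanding integer matrix. The support of $\varphi$ is enclosed in a self-affine region $T(A,\mathcal D)$ whose digit set $\mathcal D$ contains the support of the mask. The pieces of this region are then distributed among finitely many *colors*, one for each subfamily. If this is possible for some $\mathcal D$, then $\varphi$ is called *colorable*. The main theorem of [Br] is stated for stable colorable functions.

Brudnyĭ conjectured [Br, §2B] that bounded overlap on each level suffices for such a coloring. The overlap is always bounded, so every region, and hence every refinable function, would be colorable.

A union of two intervals already refutes the conjecture. That example leaves the question about functions open, because a bad digit set can often be enlarged to a good one. Indeed, we prove that this is always possible for isotropic dilations in dimension at most 3. Our main example shows that in dimension 4 it is not. Let $A$ be the companion matrix of $\lambda^4+\lambda^2+2$, and consider the mask with symbol
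$$2\Big(\frac{1+z_1}{2}\Big)^N\,\frac{2+z_2}{3}.$$
Its refinable function is stable, and its smoothness tends to infinity with $N$. Yet for *every* digit set containing the support of this mask, the number of colors needed for $J$ levels grows linearly in $J$. Up to a constant factor, nothing does better than using new colors on each level.

The closest earlier results are positive. DeVore, Petrushev and Yu [DPY, Lemma 4.2] colored the dyadic dilates of integer intervals of odd length. The three lattice theorem of dyadic analysis [LN] is a statement of the same kind. Brudnyĭ [Br, §10] treated tiles, semitiles, certain parallelotopes, and dilations diagonalizable over $\mathbb Q$. We know of no earlier counterexample or criterion.

Definitions are collected in §2, and the results are stated in §3. After some auxiliary facts in §4, the proofs occupy §§5–7. In §8 we discuss the scope of the results.

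## §2. Preliminaries

**A. Self-affine regions.** A *dilation* is a matrix $A\in M_n(\mathbb Z)$ whose eigenvalues all have modulus greater than 1. It is *isotropic* if $A=\rho O$, where $\rho>1$ and $O$ is orthogonal for some inner product. For a finite digit set $\mathcal D\subset\mathbb Z^n$, the set
$$T=T(A,\mathcal D):=\Big\{\sum_{j\ge1}A^{-j}d_j:\ d_j\in\mathcal D\Big\}$$
is the unique nonempty compact solution of $AT=T+\mathcal D$. It is a *region* if $|T|>0$. A region is the closure of its interior (see [HLR] and [Br, §2A]).

Put $\mathcal D_0:=\{0\}$, $\mathcal D_{j+1}:=A\mathcal D_j+\mathcal D$, and
$$S_{jk}(x):=A^{-j}(x+k),\qquad T_{jk}:=S_{jk}T\qquad(j\ge0,\ k\in\mathbb Z^n).$$
We call $T_{jk}$ a *cell* of *height* $j$, and a *vertex* if $k\in\mathcal D_j$. These are the vertices of the digraph $Gr(A,\mathcal D)$ of [Br], with $T$ as the only vertex of height 0. Translating $\mathcal D$ translates all vertices by one common vector.

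The maps $S_{jk}$ with $j\ge1$ and $k\in\mathcal D_j$ are called *word maps*. They are the compositions of the *letters* $S_{1d}$, $d\in\mathcal D$. They take cells to cells and vertices to vertices.

If $W$ is a cell of height at most $j$, then $S_{jk}^{-1}W$ is a union of integer translates of $T$. This gives a finiteness property of the kind used in [HLR].

**(F)** *For a fixed bounded set $\Omega$, the sets $S_{jk}^{-1}W\cap\Omega$, over all $j,k$ and all cells $W$ of height at most $j$, form a finite family.*

We write $K:=(T-T)\cap\mathbb Z^n$ and fix a norm with $\|A^{-1}\|<1$. From now on $\Omega$ is a closed ball about 0, so large that every letter maps it into itself and $T+K\subset\operatorname{int}\Omega$.

**B. Colorings.** Two sets *cross* if their intersection has positive measure and neither contains the other. A *crossing family* consists of pairwise crossing sets.

The *spatial chromatic number* $\chi(A,\mathcal D)$ is the least number of colors for the vertices such that crossing vertices get different colors. The region is *colorable* if this number is finite. We write $\chi_J(A,\mathcal D)$ for the corresponding number for the vertices of height at most $J$. The *multiplicity*
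$$\mu(A,\mathcal D):=\sup_j\ \operatorname*{ess\,sup}_x\sum_{k\in\mathcal D_j}\mathbf 1_{T_{jk}}(x)$$
is at most $\#K$.

**Definition 2.1.** A set $X$ is *starlike at* $y\in X$ if $A^{-s}(X-y)\subset X-y$ for some integer $s\ge1$.

The inclusion then holds for all positive multiples of $s$. A bounded set is starlike at each of its interior points.

**Example 2.2.** Let $n=1$, $A=5$, and $\mathcal D=\{0,1,\dots,6,15,16\}$. Then $T=[0,2]\cup[3,4]$, since both $5T$ and $T+\mathcal D$ equal $[0,10]\cup[15,20]$. Clearly $\mu\le3$. The vertices
$$S_{1,4}^{\,t}\,T_{1,3}=1+5^{-t-1}\big([-2,0]\cup[1,2]\big),\qquad t\ge0,$$
form an infinite crossing family. Hence $T$ is not colorable.

**C. Refinable functions.** A *refinable function* is a nonzero compactly supported $\varphi\in L_\infty(\mathbb R^n)$ satisfying
$$\varphi(x)=\sum_k m(k)\varphi(Ax-k)$$
with a finitely supported mask $m$. It is *colorable* if $\chi(A,\mathcal D)<\infty$ for some digit set $\mathcal D\supset\operatorname{supp}m$ [Br, Definition 2.10].

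It is *stable* if its integer translates form a Riesz sequence. Equivalently, $\hat\varphi$ does not vanish identically on any set $\xi+2\pi\mathbb Z^n$ with $\xi\in\mathbb R^n$ (see [JM] and [Br, Remark 2.15]).

## §3. Formulation of the main results

The first theorem shows that the mechanism of Example 2.2 is the only obstruction to coloring.

**Theorem 3.1.** *For a region $T(A,\mathcal D)$ the following are equivalent:*

(a) *$T$ is colorable;*

(b) *the crossing families of vertices have bounded cardinality;*

(c) *whenever a vertex contains the fixed point of a word map, it is starlike at that point.*

*If these conditions fail, then*
$$cJ\le\chi_J(A,\mathcal D)\le CJ,\qquad J\ge1,\tag{3.1}$$
*with $c,C>0$ depending on $A$ and $\mathcal D$.*

**Theorem 3.2.** *Every region of multiplicity at most 2 is colorable. There is a noncolorable region of multiplicity 3 on the line.*

We now turn to functions.

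**Theorem 3.3.** *Let $n=2\ell\ge4$, and let $A\in M_n(\mathbb Z)$ have characteristic polynomial*
$$\lambda^{2\ell}+\lambda^\ell+2.\tag{3.2}$$
*A refinable function with dilation $A$ is colorable if and only if the support of its mask lies in a translate of a two-dimensional $A^\ell$-invariant subspace. Every digit set contained in no such plane satisfies* (3.1).

These matrices are isotropic and have determinant 2. Their two-digit tiles are products of tame twindragons [ZP].

**Corollary 3.4.** *For every even $n\ge4$ and every $r\in\mathbb N$ there is a nonnegative stable refinable function $\varphi\in C^r(\mathbb R^n)$, with isotropic dilation, that is not colorable.*

For isotropic dilations the dimension cannot be lowered.

**Theorem 3.5.** *Suppose that one of the following holds:*

(a) *$A$ is isotropic and $n\le3$;*

(b) *all eigenvalues of $A$ are integers;*

(c) *some positive power of $A$ is a scalar matrix.*

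*Then every finite subset of $\mathbb Z^n$ lies in the digit set of a colorable region. In particular, every refinable function with dilation $A$ is colorable.*

Case (b) removes the diagonalizability assumption from [Br, Proposition 10.4].

## §4. Auxiliary results

**A. Vertices near a fixed point.**

**Lemma 4.1.** *Let a vertex $W$ contain the fixed point $x$ of a word map $S$. There is a positive power $R$ of $S$ such that each set $R^tW$, $t\ge1$, coincides with $W$ in a neighborhood of $x$.*

*Proof.* By (F), $S^{-t}W\cap\Omega=S^{-t-s}W\cap\Omega$ for some $t,s\ge1$. So $S^sW$ and $W$ coincide on $S^{t+s}\Omega$. This is a neighborhood of $x$, because $x\in T$. Take $R=S^s$ and iterate. $\square$

**B. From crossing families to colorings.** Identify the vertex set of a finite graph with the leaves of a rooted binary tree. The leaves below a node form a set $\mathcal Z$. The graph has *rank-width* at most $w$ if, for some such tree, the adjacency matrix between each $\mathcal Z$ and its complement has rank at most $w$ over $\mathbb F_2$.

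We use the following theorem of Dvořák and Král' [DK, Theorem 1]: *the chromatic number of a finite graph is bounded by a function of its rank-width and its clique number.*

**Proposition 4.2.** *If the crossing families of vertices of a region have bounded cardinality, then the region is colorable.*

*Proof.* We use a clustering construction familiar from dimension theory (cf. [LS]). Let $T\subset\{\|x\|\le L\}$. Choose $p$ with $\|A^{-p}\|\le1/4$, and $N$ with $\|Nk\|>3L$ for all $k\in\mathbb Z^n\setminus\{0\}$. Split the vertices $T_{jk}$ into finitely many classes according to $(j\bmod p,\ k\bmod N)$.

By the quoted theorem and the compactness theorem for graph colorings, it suffices to bound uniformly the rank-width of the crossing graph of a finite subfamily $\mathcal C$ of one class. Its heights belong to $j_0+p\mathbb Z_+$, where $0\le j_0<p$.

For $j$ in this progression, a *$j$-cluster* is a connected component of the intersection graph of the members of $\mathcal C$ of height at least $j$. We claim:

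1. A $j$-cluster is either a $(j+p)$-cluster, or one vertex of height $j$ together with the $(j+p)$-clusters that meet it.
2. The union $Z$ of a $j$-cluster satisfies $\operatorname{diam}A^jZ\le4L$.

We argue by downward induction on $j$. After $A^j$ is applied, the $(j+p)$-clusters have diameter at most $L$, while distinct members of height $j$ are more than $L$ apart. So no $(j+p)$-cluster meets two members of height $j$, and both claims follow.

Now build the binary tree. Assemble each $j$-cluster by joining its $(j+p)$-clusters one at a time, and then adding its vertex of height $j$, if there is one. At the end, join the $j_0$-clusters one at a time.

Each node gives either a singleton, for which the rank is at most 1, or a union $\mathcal Z$ of $i$-clusters for some $i$. In the second case the set $Z=\bigcup\mathcal Z$ satisfies
$$\operatorname{diam}A^iZ\le4L\max_{0\le s\le p}\|A^s\|.$$
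A member $W\notin\mathcal Z$ that meets $Z$ has height less than $i$. Therefore $W\cap Z$ determines which members of $\mathcal Z$ it crosses. By (F), the number of possible sets $W\cap Z$ is bounded in terms of $A$ and $\mathcal D$. So the adjacency matrix has boundedly many distinct columns, and its rank is bounded. $\square$

**C. Periodic points.** Call $y$ *periodic* if $(A^s-I)y\in\mathbb Z^n$ for some $s\ge1$. The periodic points form an $A$-invariant group containing $\mathbb Z^n$ and the fixed points of all word maps. We need two further facts.

**(P1)** *If $y$ is periodic and $Ay\in\mathbb Z^n$, then $y\in\mathbb Z^n$.* Indeed, $y=A^sy-(A^s-I)y$.

**(P2)** *If $y$ is periodic and $N$ is coprime to $\det A$, then $y/N$ is periodic.* Indeed, we may assume $A^s\equiv I\pmod N$. Then the first factor in
$$A^{sN}-I=(I+A^s+\dots+A^{s(N-1)})(A^s-I)$$
is divisible by $N$.

**Lemma 4.3.** *Let $y=\sum_{i\ge1}A^{-i}d_i$, $d_i\in\mathcal D$, be periodic. Put $y_0=y$ and $y_i=Ay_{i-1}-d_i$. Assume that for all $i,l\ge1$,*
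$$y_i=y_l\ \text{ and }\ d_i-d_l\in A\mathbb Z^n\quad\Longrightarrow\quad d_i=d_l.\tag{4.1}$$
*Then the sequence $(d_i)$ is purely periodic. Hence $y$ is fixed by a word map, and $T$ is starlike at $y$.*

*Proof.* The $y_i$ are periodic points of $T$ lying in finitely many classes modulo $\mathbb Z^n$. So they take finitely many values, and there is $s\ge1$ with $y_i=y_{i+s}$ for infinitely many $i$.

If $y_i=y_l$, then $A(y_{i-1}-y_{l-1})=d_i-d_l$. By (P1) and (4.1), $d_i=d_l$ and $y_{i-1}=y_{l-1}$. Descending in $i$, we get $d_i=d_{i+s}$ for all $i\ge1$. $\square$

## §5. Proofs of Theorems 3.1 and 3.2

**A. Theorem 3.1.** Clearly (a) implies (b), and Proposition 4.2 is the converse.

Suppose that (c) fails for a vertex $W$ and a point $x$, and take $R$ from Lemma 4.1. Every neighborhood of $x$ meets $W$ in positive measure, so $|R^tW\cap W|>0$. Since $W$ is not starlike at $x$, we have $R^tW\not\subset W$ for all $t\ge1$. Thus the vertices $R^tW$, $t\ge0$, form a crossing family with heights in arithmetic progression.

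So (b) fails, and the lower bound in (3.1) holds. For the upper bound, color $T_{jk}$ by $(j,\ k\bmod N)$, where $K\cap N\mathbb Z^n=\{0\}$.

It remains to show that if (b) fails, so does (c). A crossing family has at most $\#K$ members of any one height. Hence there are arbitrarily long crossing families $W_1,\dots,W_r$ with heights $j_1<\dots<j_r$.

Fix a word of $j_l$ letters mapping $T$ onto $W_l$. For $i<l$ let $P_{il}$ be the composition of its leftmost $j_i$ letters. The set $P_{il}T$ contains $W_l$ and so meets $W_i$. Therefore $W_i=P_{il}(T+k_{il})$ with $k_{il}\in K$.

By Ramsey's theorem we may assume, with $r$ still arbitrarily large, that all $k_{il}$ equal one vector $k$. Put $X=T+k$. Then $P_{il}=P_i$ does not depend on $l$, and $W_i=P_iX$ for $i<r$.

All the $P_i$ are initial parts of the word for $W_r$. So $Q_{il}:=P_i^{-1}P_l$ is a word map for $i<l<r$. Moreover, $Q_{il}X=P_i^{-1}W_l$ is a vertex, because $P_i$ is an initial part of the word for $W_l$.

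By (F) and Ramsey's theorem again, there are $i<l<h<r$ with
$$Q_{il}^{-1}X\cap\Omega=Q_{lh}^{-1}X\cap\Omega=Q_{ih}^{-1}X\cap\Omega=:Y.$$
Put $S=Q_{lh}$. Since $Q_{ih}=Q_{il}S$ and $S\Omega\subset\Omega$, we get $S^{-1}Y\cap\Omega=Y$. By induction,
$$S^{-t}X\cap\Omega=Y,\qquad t\ge1.$$

The sets $S^{-1}X=P_h^{-1}W_l$ and $X=P_h^{-1}W_h$ cross, and $X\subset\Omega$. So $Y$ meets $X$ without containing it. Consequently, for every $t\ge1$ the set $S^tX$ meets $X$ and is not contained in $X$.

The same holds with the vertex $W=SX$ in place of $X$. The sets $S^tW$ shrink to the fixed point of $S$. Thus $W$ contains that point and is not starlike at it. $\square$

**B. Theorem 3.2.** Let $T$ be noncolorable. Take $W$ and $x$ violating (c), and $R$ from Lemma 4.1. Let $j$ be the height of $RW$. Consider three vertices of height $j$:

- the vertex $RW$;
- a vertex $V$ with $x\in V\subset W$;
- the vertex $V'$ given by the first $j$ letters of the infinite word $RRR\cdots$.

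For large $t$ we have $R^tW\subset R^tT\subset V'$. So if any two of the three coincided, we would have $R^sW\subset W$ for some $s\ge1$, which is false.

Near $x$, the sets $W$, $RW$ and $R^tW$ coincide. Hence the part of $V$ in a small neighborhood of $x$ lies in all three vertices. It has positive measure, so $\mu\ge3$. Example 2.2 completes the proof. $\square$

## §6. Proof of Theorem 3.5

**A. Reduction to one digit set.** Call $\mathcal D$ *ample* if $T=T(A,\mathcal D)$ is starlike at each of its periodic points, and $T+v\subset\operatorname{int}AT$ for some $v\in\mathbb R^n$. By (P2), $N\mathcal D$ is then ample for every $N\ge1$ coprime to $\det A$. The use of such multiples goes back to [DPY] and [Br, §10].

**Lemma 6.1.** *If $A$ has an ample digit set, then every finite $F\subset\mathbb Z^n$ lies in the digit set of a colorable region.*

*Proof.* Take $N$ large and coprime to $\det A$, and let $e$ be a lattice point nearest to $Nv$. Then $NT+F+e\subset A(NT)$. So the digit set $N\mathcal D\cup(F+e)$ generates the region $NT$.

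The maps $S_{jk}^{-1}$ take periodic points to periodic points. Hence every vertex is starlike at each of its periodic points, and Theorem 3.1 gives colorability. Finally, translate the digit set by $-e$. $\square$

**B. Scalar powers and extensions.**

**Lemma 6.2.** *If a positive power of $A$ is scalar, then $A$ has an ample digit set.*

*Proof.* We may assume $A^s=cI$ with $c\ge2$. For $\mathcal D=\{0,\dots,c-1\}^n$, the set $T=\sum_{i=0}^{s-1}A^i[0,1]^n$ is convex, so it is starlike at every point. By convexity, $AT=T+\mathcal D=T+[0,c-1]^n$, which gives the second requirement. $\square$

**Lemma 6.3.** *Let $E$ be an $A$-invariant hyperplane spanned by lattice vectors. If $A|_E$ has an ample digit set $\mathcal D'$ for the lattice $E\cap\mathbb Z^n$, then $A$ has an ample digit set.*

*Proof.* Let $f$ be a linear functional with kernel $E$ and $f(\mathbb Z^n)=\mathbb Z$. Then $fA=af$ with an integer $a$, $|a|\ge2$. Choose $g\in\mathbb Z^n$ with $f(g)=1$, and put
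$$\mathcal G=\{0,g,\dots,(|a|-1)g\},\qquad\Gamma=T(A,\mathcal G).$$
The set $H=f(\Gamma)$ is an interval of length 1.

Let $T'$ and $v'$ correspond to $\mathcal D'$. Take $\mathcal D=N\mathcal D'+\mathcal G$ with $N$ large and coprime to $\det A$. Then $T=NT'+\Gamma$.

Choose $t$ with $H+t\subset\operatorname{int}(aH)$. If $x$ is close enough to $T+Nv'+tg$, then $f(x)=f(w)$ for some $w\in A\Gamma$. The point $x-w\in E$ lies within a distance of $N(T'+v')$ that is bounded independently of $N$. For large $N$ it therefore belongs to $NAT'$, and so $x\in AT$. Thus $T+Nv'+tg\subset\operatorname{int}AT$.

Now let $y=y'+w$ be periodic, with $y'\in NT'$ and $w\in\Gamma$. The number $f(w)=f(y)$ is periodic for the dilation $a$. The digits $0,\dots,|a|-1$ are incongruent modulo $a$, so Lemma 4.3 shows that the digit sequence of $w$ is purely periodic. Hence $w$ is periodic and $\Gamma$ is starlike at $w$.

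Then $y'$ is periodic too, so $NT'$ is starlike at $y'$. Taking a common exponent, we see that $T$ is starlike at $y$. $\square$

**C. Irrational rotations of the plane.** Here we construct a region that is very close to a disk.

**Lemma 6.4.** *Let $n=2$, and let $A$ have eigenvalues $\rho e^{\pm i\psi}$ with $\psi/\pi$ irrational. Then $A$ has an ample digit set.*

*Proof.* Identify the plane with $\mathbb C$ and $A$ with multiplication by $\alpha=\rho e^{i\psi}$. Put $q=\rho^2=\det A$ and $\Delta=2\pi/(qM)$. We let the integer $M$ tend to infinity along a sequence for which $\psi/\Delta\to1/2$ modulo 1.

Rescale the lattice, now denoted by $\Lambda$, so that each of the $q$ cosets of $\alpha\Lambda$ in $\Lambda$ is $\Delta^3$-dense. For $l$ modulo $qM$, put $\delta_l=(\rho-1)e^{il\Delta}$. Choose an *outer digit* $b_l$ within $\Delta^3$ of $\delta_l$, in the coset numbered $l\bmod q$. The *inner digits* are all points of $\Lambda$ of modulus at most $\rho-7/5$. Let $\mathcal D$ consist of the digits of both kinds. Then
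$$|z|\le1+O(\Delta^3),\qquad z\in T.\tag{6.1}$$

Write $D_h=\{|z|\le1-h\Delta^2\}$. We claim that there is a constant $\gamma$ such that, for large $M$,
$$D_\gamma\subset T,\qquad 0<\gamma<\rho^2(\rho-1)/8.\tag{6.2}$$

Define $\Phi(z)=\alpha z-d(z)$ as follows. If $|\alpha z|<\rho-1$, let $d(z)$ be an inner digit nearest to $\alpha z$; then $|\Phi z|\le1/2$. Otherwise write $\arg\alpha z=(l+t)\Delta$ with $|t|\le1/2$, and let $d(z)=b_l$. Every point with bounded $\Phi$-orbit belongs to $T$.

If $|z|=1-h\Delta^2$ with $h$ bounded, direct expansion gives $|\Phi z|=1-h'\Delta^2$, where
$$h'=\rho h-\tfrac12\rho(\rho-1)t^2+O(\Delta),\qquad \arg\Phi z=(l+\rho t+O(\Delta))\Delta.\tag{6.3}$$
Also, $|\alpha z-\delta_l|$ increases along each ray once $|\alpha z|\ge\rho-1$. Hence $\Phi D_h\subset D_h$ for every fixed $h>\rho/8$ and all large $M$. If $q\ge3$, then $\rho(\rho-1)>1$, and (6.2) follows.

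For $q=2$ we take $\gamma=1/10<(\sqrt2-1)/4$ and use three steps. Since $\Phi D_1\subset D_1$, we need only consider $1/10\le h\le1$. By (6.3) and the choice of $M$, one step changes $|t|$ to $\tau(|t|)+o(1)$, where $\tau(t)=|\sqrt2\,t-1/2|$. So three steps change $h$ to
$$2\sqrt2\,h-\tfrac{\sqrt2}{2}(\sqrt2-1)\,Q(|t|)+o(1),\qquad Q(t)=2t^2+\sqrt2\,\tau(t)^2+\tau(\tau(t))^2.$$

The function $Q$ is convex on $[0,2^{-3/2}]$ and on $[2^{-3/2},1/2]$. Its values at the three endpoints are $(3-\sqrt2)/4$, $1/2$ and $(\sqrt2+1)/4$, the last being the largest. The new value of $h$ is therefore at least
$$2\sqrt2\,(h-1/16)+o(1)\ge 3\sqrt2/40+o(1)>1/10.$$
Thus $\Phi^3D_\gamma\subset D_\gamma$, which proves (6.2).

By (6.1) and (6.2), $T\subset\operatorname{int}\alpha T$. It remains to examine the periodic points of $\partial T$.

Suppose that $z\in T$, $d\in\mathcal D$, and $z+d\in\partial(\alpha T)$. Then $|z+d|\ge\rho(1-\gamma\Delta^2)$. So $d$ is an outer digit $b_l$, and $|z|=1+O(\Delta^2)$. If $\theta\in[0,\pi]$ is the angle between $z$ and $\delta_l$, then
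$$2|z|(\rho-1)(1-\cos\theta)=(|z|+\rho-1)^2-|z+\delta_l|^2\le2\rho^2\gamma\Delta^2+O(\Delta^3).$$
By (6.2), $\theta<q\Delta/2$ for large $M$. For distinct outer digits in one coset, the directions of the corresponding $\delta_l$ differ by at least $q\Delta$. So for a given $z\in T$, each coset contains at most one digit $d$ with $z+d\in\partial(\alpha T)$.

Now let $y\in\partial T$ be periodic, and use the notation of Lemma 4.3. If $y_i\in\operatorname{int}T$, then $y_{i-1}\in\operatorname{int}T$. Hence all $y_i$ lie on $\partial T$, and $y_i+d_i=\alpha y_{i-1}\in\partial(\alpha T)$. By the preceding paragraph (4.1) holds, so $T$ is starlike at $y$. $\square$

**D. End of the proof.** By Lemma 6.1 it suffices to find an ample digit set. Case (c), which includes $n=1$, is Lemma 6.2. Case (b) follows by induction from Lemma 6.3, with $E$ the kernel of a rational left eigenvector.

Let $A$ be isotropic. If $n=2$, then either a power of $A$ is scalar or Lemma 6.4 applies. If $n=3$, then $A$ has a real eigenvalue $a$ with $|a|^3=|\det A|$. If $a\in\mathbb Z$, Lemma 6.3 reduces the problem to the isotropic planar case. Otherwise $\lambda^3-a^3$ is irreducible over $\mathbb Q$, so it is the characteristic polynomial, and $A^3$ is scalar. $\square$

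## §7. Proofs of Theorem 3.3 and Corollary 3.4

Let $A$ have characteristic polynomial (3.2), and put $B=A^\ell$. Then $B^2+B+2I=0$. The roots of (3.2) are simple and have modulus $\rho=2^{1/n}$. So $A=\rho O$, with $O$ orthogonal for some inner product $\langle\cdot,\cdot\rangle$.

The polynomial (3.2) is irreducible, because every nonconstant monic integer factor has constant term of modulus at least 2. The eigenvalues of $B$ are $\beta=(-1+i\sqrt7)/2$ and $\bar\beta$. No positive power of $\beta$ is real, since $\beta/\bar\beta$ has trace $-3/2$ and so is not a root of unity.

**A. From cells to vertices.** Let $e\in\mathbb Z^n\setminus\{0\}$. By irreducibility, $\Lambda_e=\mathbb Z[A]e$ is a lattice of full rank. Put $\mathcal E=\{0,e\}$ and $U=T(A,\mathcal E)$.

By Gilbert's theorem [G], every element of $\mathbb Z[\beta]$ is a finite sum of distinct nonnegative powers of $\beta$. Since $\mathbb Z[A]=\bigoplus_{i=0}^{\ell-1}A^i\mathbb Z[B]$, the sets $\mathcal E_j$ increase to $\Lambda_e$.

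The set $\mathcal E$ is a complete residue system for $\Lambda_e/A\Lambda_e$, which implies $|U|>0$ [Ba]. Comparing measures in $A^jU=U+\mathcal E_j$, we find that
$$\text{the sets }U+k,\ k\in\Lambda_e,\ \text{ are essentially disjoint.}\tag{7.1}$$

**Lemma 7.1.** *Suppose that $0\in\mathcal D$ and that $\mathcal D$ generates $\mathbb Z^n$ as a $\mathbb Z[A]$-module. Then every finite family of cells is carried by a suitable map $S_{ib}$ to a family of vertices.*

*Proof.* Choose $e\in\mathcal D\setminus A\mathbb Z^n$. Then $U\subset T$ and $\mathbb Z^n=A\mathbb Z^n+\mathcal E$. So $A$ induces an automorphism of the finite group $H=\mathbb Z^n/\Lambda_e$.

The sets $\mathcal D_j$ increase, and the image of their union in $H$ is $A$-invariant. It is also closed under addition, because $A^j\mathcal D_i+\mathcal D_j=\mathcal D_{i+j}$ and $A^j$ acts trivially on $H$ for arbitrarily large $j$. Hence some $\mathcal D_s$ maps onto $H$.

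Define the *type* of a pair $(j,k)$ as $A^{-j}\bar k\in H$. For $c\in H$, let $G_c$ be the union of the interiors of the sets $S_{jk}U$, over all pairs of type $c$ with $k\in\mathcal D_j$. Every vertex has descendants of all types, so $G_c$ is open and dense in $T$. Choose $x\in\bigcap_cG_c$.

We claim that, for every $L$ and all sufficiently large $i$,
$$k'\in\mathbb Z^n,\quad\|k'-A^ix\|\le L\quad\Longrightarrow\quad k'\in\mathcal D_i.\tag{7.2}$$
For each type fix a pair $(j,k)$ of that type with $k\in\mathcal D_j$ and $x\in\operatorname{int}S_{jk}U$. Use the pair having the type of $(i,k')$. For large $i$ we have $S_{ik'}U\subset S_{jk}U$, that is,
$$U+(k'-A^{i-j}k)\subset U+\mathcal E_{i-j}.$$
The vector in parentheses lies in $\Lambda_e$. By (7.1) it lies in $\mathcal E_{i-j}$, and (7.2) follows.

Finally, take $i$ large and let $b$ be a lattice point nearest to $A^ix$. By (7.2), $S_{ib}T_{jk}=T_{i+j,\,A^jb+k}$ is a vertex for each of the finitely many given cells $T_{jk}$. $\square$

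**B. Resonant directions.** For a compact set $X$ and $u\ne0$, let $X[u]$ be the set of points where $\langle\cdot,u\rangle$ attains its maximum on $X$. The equation $AT=T+\mathcal D$ gives
$$A(T[v])=T[Ov]+\mathcal D[Ov].\tag{7.3}$$
Call $u$ *resonant* if $T[u]$ contains two distinct points that are congruent modulo $\mathbb Z^n$.

**Lemma 7.2.** *Let $T$ be a region. If $v$ is resonant and $u=Ov$ is not, then there is an infinite crossing family of cells.*

*Proof.* Take distinct congruent points $z,z'\in T[v]$. Write $Az=y+d$ and $Az'=y'+d'$ according to (7.3). Then $y-y'\in\mathbb Z^n$, so $y=y'$. Thus
$$d,d'\in\mathcal D[u],\qquad 0\ne d-d'\in A\mathbb Z^n.$$

Call a set *lower* if it is a finite union of translates $T+k$, with $k\in\mathbb Z^n$ and $\langle k,u\rangle\le0$, one of which is $T$. Since $u$ is not resonant, such a translate with $k\ne0$ misses $T[u]$. The integer translates of $T$ form a locally finite family. So $T[u]$ has a bounded open neighborhood $G$ in which every lower set coincides with $T$. One lower set is
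$$X:=AT-d'=T+\mathcal D-d'.$$

For $s\ge1$, choose $b\in(A\mathcal D_{s-1})[u]$ maximizing $\langle\cdot,d-d'\rangle$ on that set, and put $S=S_{s,\,b+d}$. We have $b+d\in\mathcal D_s[u]$. Therefore $S^{-1}T=T+\mathcal D_s-b-d$ is lower, and
$$S(T[u])\subset T[O^{-s}u].$$

There are arbitrarily large $s$ with $O^{-s}$ arbitrarily close to $I$. For them, $T[O^{-s}u]$ lies in an arbitrarily small neighborhood of $T[u]$. Since $S$ contracts by the factor $\rho^{-s}$, we can fix $s$ so that $S(G\cup X)\subset G$.

If a set $Y$ coincides with $T$ in $G$, then $S^{-1}Y\cap G=S^{-1}T\cap G=T\cap G$. By induction,
$$S^{-t}X\cap G=T\cap G,\qquad t\ge0.\tag{7.4}$$
In particular, $|S^tX\cap X|>0$ for all $t\ge0$.

Next we show that $SX\not\subset T$. Otherwise $X\subset S^{-1}T$, which means
$$AT+(d-d')\subset AT+A\mathcal D_{s-1}-b.$$
The maximum of $\langle\cdot,u\rangle$ is the same on both sides. Hence
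$$(AT)[u]+(d-d')\subset(AT)[u]+(A\mathcal D_{s-1})[u]-b.$$
Maximizing $\langle\cdot,d-d'\rangle$ gives $\langle d-d',d-d'\rangle\le0$, a contradiction.

Since $SX\subset G$, relation (7.4) now yields $SX\not\subset S^{1-t}X$, that is, $S^tX\not\subset X$, for all $t\ge1$. So the sets $S^tX$, $t\ge1$, cross pairwise. They are cells, because $SX=T_{s-1,k}$ with $k=A^{-1}(b+d-d')\in\mathbb Z^n$. $\square$

**C. The lower bound.** Let $\mathcal D$ lie in no translate of a two-dimensional $B$-invariant subspace. Translate it so that $0\in\mathcal D$, and pass to a basis of the lattice that it generates over $\mathbb Z[A]$. Then $T$ is a region and Lemma 7.1 applies. By Theorem 3.1 and Lemma 7.2, it suffices to find a resonant $v$ such that $Ov$ is not resonant.

Every nonzero vector $w$ lies in exactly one $B$-invariant plane, namely $\operatorname{span}(w,Bw)$. So $P=\operatorname{conv}\mathcal D$ has dimension at least 2. Moreover, $P$ has a two-dimensional face $F$, possibly $P$ itself, whose direction plane $E$ is not $B$-invariant. For $\dim P=2$ this is the hypothesis. For $\dim P\ge3$, take two distinct two-dimensional faces with a common edge; their direction planes cannot both be invariant.

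If $w\ne0$ and $s\ge1$, then $w$ and $B^sw$ span an invariant plane, because $\beta^s$ is not real. So for each $k\ne0$ the relation $B^{-j}k\in E$ holds for at most one $j$. Fix $j\ge1$ such that $B^{-j}k\notin E$ for all $k\in K\setminus\{0\}$.

Since $n>2$, the vectors $u\ne0$ with $P[u]=F$ form a nonempty relatively open subset of $E^\perp$. Choose one satisfying
$$\langle B^{-j}k,u\rangle\ne0,\qquad k\in K\setminus\{0\}.$$
Then $O^{\ell j}u$ is orthogonal to no nonzero vector of $K$, so it is not resonant.

On the other hand, $\mathcal D[u]$ contains at least three points. As $\det A=2$, two of them are congruent modulo $A\mathbb Z^n$. By (7.3), $O^{-1}u$ is resonant.

Thus, somewhere in the sequence $O^{-1}u,\ u,\ \dots,\ O^{\ell j}u$, a resonant direction is followed by a nonresonant one. This proves (3.1) for $\mathcal D$. Any digit set containing $\mathcal D$ satisfies the same hypothesis, so the "only if" part of Theorem 3.3 follows.

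**D. Masks in an invariant plane.** After a translation, let $0\in\operatorname{supp}m\subset E$, where $E=\operatorname{span}(e,Be)$ with $e\in\mathbb Z^n\setminus\{0\}$. By Theorem 3.5(a), there is a digit set $\mathcal D$ with $\operatorname{supp}m\subset\mathcal D\subset E\cap\mathbb Z^n$ for which the planar region $T'=T(B|_E,\mathcal D)$ is colorable.

We have $\mathbb R^n=\bigoplus_{i=0}^{\ell-1}A^iE$. Group the terms of the radix expansions by their position modulo $\ell$. This shows that a vertex of $T(A,\mathcal D)$ of height $j$ has the form $\bigoplus_iA^iV_i$, where $V_i$ is a vertex of $T'$ of height $\lfloor(j+i)/\ell\rfloor$.

Color this vertex by the list of colors of the $V_i$. Suppose two vertices of heights $j\le j'$ have the same color and overlap in positive measure. Then each factor of the second lies in the corresponding factor of the first, so the vertices are nested. Theorem 3.3 is proved. $\square$

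**E. Corollary 3.4.** Let $A$ be the companion matrix of (3.2), so that $Ae_i=e_{i+1}$ for $i<n$. Put $U=T(A,\{0,e_1\})$. Here $\Lambda_{e_1}=\mathbb Z^n$, so $\mathbf 1_U$ is stable by (7.1).

Let $\nu$ be the distribution of $\sum_{j\ge1}\varepsilon_jA^{-j}e_2$, where the $\varepsilon_j$ are independent and equal 1 with probability $1/3$ and 0 otherwise. Define
$$\varphi=\underbrace{\mathbf 1_U*\dots*\mathbf 1_U}_{N}*\,\nu.$$
This function is bounded, nonnegative and compactly supported. Taking Fourier transforms shows that it is refinable, with
$$\sum_km(k)z^k=2\Big(\frac{1+z_1}{2}\Big)^N\,\frac{2+z_2}{3}.$$
The support of $m$ contains $0$, $e_1$ and $e_2$. Their plane is not $B$-invariant, since $Be_1=e_{\ell+1}$. So $\varphi$ is not colorable.

The product $\hat\nu(\xi)=\prod_{j\ge1}\frac13\big(2+e^{-i\xi\cdot A^{-j}e_2}\big)$ has no real zeros, because its factors are nonzero and tend to 1 geometrically. Thus $\hat\varphi$ and $\hat{\mathbf 1}_U$ have the same real zeros, and $\varphi$ is stable.

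The smoothing effect of convolving tiles is known (see [St], [Z]); we include the short argument. Some vertex of $U$, of height $s$ say, lies in $\operatorname{int}U$. Hence at most $(2^s-1)^t$ vertices of height $st$ meet $\partial U$. The $\rho^{-st}$-neighborhood of $\partial U$ therefore has measure $O((1-2^{-s})^t)$.

It follows that $\|\mathbf 1_U(\cdot+h)-\mathbf 1_U\|_1=O(\|h\|^\epsilon)$ for some $\epsilon>0$. So $\hat{\mathbf 1}_U(\xi)=O(\|\xi\|^{-\epsilon})$, and $\varphi\in C^r$ as soon as $N\epsilon>n+r$. $\square$

## §8. Concluding remarks

**A. Dependence on the dilation.** Colorability is a property of the refinement equation, and it can change when the equation is iterated. In fact, for every dilation $A$ and all large $s$, the matrix $A^s$ has an ample digit set.

To see this, let $Q=[-1/2,1/2)^n$, $\mathcal D=\mathbb Z^n\cap A^sQ$, and $T=T(A^s,\mathcal D)$. The digits form a complete residue system, so Lemma 4.3 applies to every periodic point of $T$. The closed set $T+\mathbb Z^n$ is invariant under $A^{-s}$ and hence equals $\mathbb R^n$. For large $s$ we have $T\subset\frac54Q$, and therefore $\frac12Q\subset T\subset\operatorname{int}A^sT$.

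So the functions of Corollary 3.4 become colorable when regarded as $A^s$-refinable. Our lower bounds concern the colorability hypothesis of [Br, Theorem 3.1] and the decomposition used in its proof. They do not assert that the approximation estimate itself fails.

**B. Remaining cases.** Dimension 4 is shown to be minimal only among isotropic dilations. We do not know whether a nonisotropic dilation in dimension 2 or 3 can have a noncolorable refinable function. Odd dimensions $n\ge5$ are also left open.
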